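# STOCHASTIC EQUICONTINUITY UNDER ENTROPY CONDITIONS: SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives short, self-contained proofs of the two forms of the stochastic equicontinuity theorem in Andrews (1990). Both concern m-dependent triangular arrays and function classes whose envelope has bounded average moments of some order above two. Under Ossiander's bracketing condition, we chain along decreasing upper brackets, which eliminates adaptive truncation and Bernstein's inequality. Under Pollard's entropy condition, with the customary measurability convention, we adjoin absolute values to the class. This eliminates the uniform law of large numbers for squared differences.

The bracketing argument also proves Andrews's two strong mixing theorems, for bounded $L^2$-continuous parametric classes and for their products with Sobolev classes, under a weaker mixing rate than his.

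*JEL Classification Number:* C14

*Keywords:* Bracketing, chaining, empirical process, stochastic equicontinuity, strong mixing, symmetrization.

## 1. INTRODUCTION

This paper revisits Andrews (1990), hereafter ASEM:II. We take its main theorem to be the stochastic equicontinuity of the empirical process of an m-dependent array under an entropy condition. The condition may be that of Pollard (Theorem II.1) or that of Ossiander (Theorem II.4). ASEM:II obtains these two forms from Pollard (1990, Theorem 10.7) and Pollard (1989), where most of the work is done. Here both are proved without using any theorem about empirical processes.

The proofs of the bracketing theorem known to us all use the adaptive truncation of Ossiander (1987). Examples are van der Vaart (1998, Lemma 19.34), which is the shortest of them, and Pollard (2002). The method remains in use in Dedecker, Kroll, Merlevède, and Wendler (2026). One chooses a threshold for each level of the chain and, at each sample point, stops the chain when a bracket first exceeds its threshold. Bernstein's inequality then bounds the surviving links, and the stopped remainders need separate estimates.

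That construction is unnecessary. The class of increments is symmetric, so only an upper bound on the process is required. Along a decreasing sequence of upper brackets, every link is nonpositive. A centered sum of independent nonpositive variables has a sub-Gaussian upper tail governed by second moments alone. Ordinary chaining therefore suffices.

Under Pollard's condition, the usual proof has two halves; see van der Vaart and Wellner (1996, Theorems 2.5.2 and 2.11.1). Symmetrization and chaining first bound the modulus of continuity in terms of a random radius. A uniform law of large numbers for the squared differences then shows that the radius is small. We keep the first half and replace the second by Hölder's inequality. The saving here is smaller than in the bracketing case.

We also reprove the strong mixing Theorems II.8 and II.9. We do not revisit the results of ASEM:II that verify entropy conditions, its series result II.7, or its results on kernel estimators.

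Section 2 sets out the notation. Sections 3 and 4 state the two forms of the main theorem, and Section 5 treats strong mixing. The Appendix contains the proofs.

## 2. STOCHASTIC EQUICONTINUITY

Let $\{W_{Tt}:t\le T,\ T\ge1\}$ be a triangular array of random vectors, written $W_t$ for short. Let $\mathcal M=\{m(\cdot,\tau):\tau\in\mathcal T\}$ be a class of measurable real functions with measurable envelope $F$. Put

$$Pf=\frac1T\sum_{t=1}^TEf(W_t),\qquad \hat Pf=\frac1T\sum_{t=1}^Tf(W_t),\qquad \nu_Tf=\sqrt T(\hat P-P)f .$$

Write $\|f\|_Q=(Qf^2)^{1/2}$ for a measure $Q$, and $\|Y\|_2=(EY^2)^{1/2}$ for a random variable $Y$. A star denotes outer probability or expectation.

**DEFINITION:** The process is *stochastically equicontinuous* for a pseudo-metric $\rho$ on $\mathcal M$ if, for every $\eta>0$,

$$\lim_{\delta\downarrow0}\limsup_{T\to\infty}{\Pr}^*\Big(\sup_{\rho(f,f')<\delta}|\nu_T(f-f')|>\eta\Big)=0 .$$

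The pseudo-metrics (3.1) and (4.1) of ASEM:II are

$$\rho_1(f,f')=\sup_{T}\|f-f'\|_P,\qquad \rho_2(f,f')=\sup_{t\le T,\,T\ge1}\|f(W_{Tt})-f'(W_{Tt})\|_2 .$$

Both dominate $\|f-f'\|_P$. Define

$$\mathcal H_\delta=\{f-f':f,f'\in\mathcal M,\ \|f-f'\|_P<\delta\},\qquad \omega_T(\delta)=\sup_{h\in\mathcal H_\delta}\nu_Th .$$

Since $\mathcal H_\delta=-\mathcal H_\delta$, inserting absolute values does not change $\omega_T(\delta)$. By Markov's inequality, stochastic equicontinuity for both $\rho_1$ and $\rho_2$ follows from

$$\lim_{\delta\downarrow0}\limsup_{T\to\infty}E^*\omega_T(\delta)=0. \tag{2.1}$$

**Measurability convention.** In Theorem 1 only, the suprema occurring in the symmetrization argument are taken to be measurable, as they are in the argument on which ASEM:II relies. Some such convention is needed for Theorem II.1 itself.¹

## 3. STOCHASTIC EQUICONTINUITY VIA A SINGLE SYMMETRIZATION

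Let $N_2(\epsilon,Q,\mathcal M)$ be the least number of closed $L^2(Q)$ balls of radius $\epsilon$, centered in $\mathcal M$, that cover $\mathcal M$. The following assumptions are those of ASEM:II.

**ASSUMPTION A:** $\int_0^1\sup_Q[\log N_2(\epsilon\|F\|_Q,Q,\mathcal M)]^{1/2}d\epsilon<\infty$, where $Q$ ranges over finitely supported probability measures.

**ASSUMPTION B:** For some $p>2$ and $B<\infty$, $PF^p\le B^p$ for all large $T$.

**ASSUMPTION C:** Each row of the array is m-dependent, with $m$ fixed.

**THEOREM 1** (Theorem II.1 of ASEM:II): *Assumptions A, B, and C, with the measurability convention, imply (2.1). Hence the process is stochastically equicontinuous for $\rho_1$.*

**COMMENT:** If a class contains $|h|$ along with $h$, the identity $\hat P|h|=P|h|+\nu_T|h|/\sqrt T$ bounds its empirical $L^1$ radius by the very supremum being estimated. Hölder's inequality converts this into a bound on the empirical $L^2$ radius.

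The closest argument we know is that of van der Vaart and Wellner (2011), which builds on Giné and Koltchinskii (2006). They use the corresponding identity for $h^2$, and they also interpolate between empirical moments. Squares require a contraction theorem or a second maximal inequality. Absolute values require neither, because $x\mapsto|x|$ does not increase distances.

## 4. STOCHASTIC EQUICONTINUITY VIA ONE-SIDED BRACKETING

An $\epsilon$-bracket is a pair $(a,b)$ of measurable functions with $\sup_{t,T}\|b(W_{Tt})\|_2\le\epsilon$. It contains $f$ if $|f-a|\le b$. Let $N_2^B(\epsilon)$ be the least number of $\epsilon$-brackets needed to cover $\mathcal M$.

**ASSUMPTION D:** $\int_0^1[\log N_2^B(\epsilon)]^{1/2}d\epsilon<\infty$.

**THEOREM 2** (Theorem II.4 of ASEM:II): *Assumptions B, C, and D imply (2.1). Hence the process is stochastically equicontinuous for $\rho_2$.*

**COMMENTS:** 1. The links of the chain may be unbounded below, and they are never truncated. The moment of order $p$ is needed only at the coarsest level.

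2. The ingredients are old. The one-sided exponential bound is classical; see Maurer (2003). Running minima of upper brackets occur, together with adaptive truncation, in Ossiander (1987) and in the one-sided inequality of Shen and Wong (1994). Inequality (A.5) below is in the spirit of Catoni (2012). We have not found elsewhere the observation that the sign of the links makes the truncation superfluous.

## 5. STOCHASTIC EQUICONTINUITY VIA ONE-SIDED BRACKETING/SERIES EXPANSIONS

Let $\alpha(s)$ denote the strong mixing numbers of the array, taken uniformly over rows.

**ASSUMPTION G:** (i) $\mathcal M$ is uniformly bounded and $\mathcal T$ is a bounded subset of $R^d$. For some $C,\psi>0$, all $\tau$, and all small $\epsilon>0$,

$$\sup_{t,T}\Big\|\sup_{\|\tau'-\tau\|<\epsilon}|m(W_{Tt},\tau')-m(W_{Tt},\tau)|\Big\|_2\le C\epsilon^\psi. \tag{5.1}$$

(ii) $\alpha(s)=O(s^{-\beta})$ for some $\beta>1+d/\psi$.

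**THEOREM 3** (contains Theorem II.8): *Assumption G implies (2.1). Hence the process is stochastically equicontinuous for $\rho_2$.*

**ASSUMPTION H:** (i) $m(w,\tau)=m_a(w_a,\tau_a)m_b(w_b,\tau_b)$, and Assumption G holds for the array and the class $\mathcal M_b=\{m_b(\cdot,\tau_b)\}$.

(ii) The functions $m_a(\cdot,\tau_a)$ equal a common constant $K$ outside a bounded open set $\mathcal W^*\subset R^{k_a}$ with minimally smooth boundary.

(iii) On $\mathcal W^*$ they are continuous and have uniformly bounded $L^2$ Sobolev norms of some integer order $q>k_a/2$.²

Let $\rho_a$ be the Lebesgue $L^2(\mathcal W^*)$ distance between the first factors. Let $\rho_b$ be the $\rho_2$ distance between the second factors.

**THEOREM 4** (contains Theorem II.9): *Under Assumption H, the process indexed by $\tau$ is stochastically equicontinuous for $\max(\rho_a,\rho_b)$.*

**COMMENT:** ASEM:II requires $\beta>(1+2d/\psi)(2+d/\psi)$. It relies on the higher moment inequality of Andrews and Pollard (1994), whereas we use only a covariance inequality. Ben Hariz (2005) also improves their conditions, and we do not claim that our rate is the best known. Centering at a lagged conditional mean is a familiar device (McLeish (1975)). The series step in Theorem 4 is Andrews's.

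## APPENDIX

Write $\ell(N)=(2+\log N)^{1/2}$, so that $\ell(NN')\le\ell(N)+\ell(N')$. We begin with three standard preliminaries.

**LEMMA A-1:** *Let $r>0$, $L\ge\ell(N)$, and $\lambda=L/r$. If $Ee^{\lambda Y_i}\le e^{\lambda^2r^2}$ for $i\le N$, then $\|\max_iY_i^+\|_2\le2rL$.*

**PROOF:** By Markov's inequality, $\max_iY_i$ exceeds $\lambda r^2+\lambda^{-1}\log N+x$ with probability at most $e^{-\lambda x}$. The norm is therefore at most $\lambda r^2+(\log N+\sqrt2)/\lambda\le2rL$. □

**Chaining** (Kolmogorov; Dudley (1967)). Let $X$ be a linear functional and $\mathcal G$ a class of functions. Let $A_j,A_{j+1},\dots$ be finite sets with

$$\sup_{\mathcal G}X\le\liminf_{k\to\infty}\max_{A_k}X. \tag{A.1}$$

For $k>j$, give each member of $A_k$ one parent in $A_{k-1}$. Let $D_k$ be the set of *links*, child minus parent, and let $D_j=A_j$ be the set of *roots*. Then $|D_k|\le|A_k|$, and telescoping gives

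$$\sup_{\mathcal G}X\le\sum_{k\ge j}\max_{g\in D_k}(Xg)^+. \tag{A.2}$$

**Reduction to independence.** Under Assumption C, split each row into its $m+1$ residue classes modulo $m+1$. For $T>m$, each class consists of at least $T/(2m+2)$ independent variables, so its average distribution is at most $(2m+2)P$. The subarrays therefore inherit Assumptions A, B, and D. Moreover, $\omega_T(\delta)$ is at most the sum of their moduli at $\delta\sqrt{2m+2}$. In Theorems 1 and 2 we may thus assume that each row is independent. We also take $T$ large enough that $PF^p\le B^p$.

**PROOF OF THEOREM 1:** Put

$$\mathcal G=\mathcal H_\delta\cup\{|h|:h\in\mathcal H_\delta\},\qquad Z=\sup_{g\in\mathcal G}\nu_Tg\ \ge\ \omega_T(\delta),\qquad R=\sup_{g\in\mathcal G}\|g\|_{\hat P}.$$

Let $N_k=\sup_QN_2(2^{-k}\|F\|_Q,Q,\mathcal M)$ and $L_k=\ell(2N_k^2)$. By Assumption A, $J_j=\sum_{k\ge j}2^{-k}L_k$ is finite and tends to zero as $j\to\infty$.

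Take an independent copy $\{W_t'\}$ of the row and independent random signs $\sigma_t$. Let $Sg=T^{-1/2}\sum_t\sigma_tg(W_t)$. Jensen's inequality and the exchangeability of each pair $(W_t,W_t')$ give

$$EZ\le E\sup_{\mathcal G}T^{-1/2}\sum_t\sigma_t[g(W_t)-g(W_t')]\le2E\sup_{\mathcal G}S .$$

Fix the data and let $s=\|F\|_{\hat P}$. If $s=0$, then $S$ vanishes on $\mathcal G$, so suppose $s>0$. Cover $\mathcal M$ by at most $N_k$ balls of $L^2(\hat P)$ radius $2^{-k}s$. The differences of the centers, together with their absolute values, approximate every member of $\mathcal G$ within $2^{1-k}s$. Let $A_k$ consist of those that lie within this distance of some member of $\mathcal G$.

Then $|A_k|\le2N_k^2$, parents can be chosen within $6\cdot2^{-k}s$, and roots have norm at most $R+2^{1-j}s$. Condition (A.1) holds because $|Sg|\le\sqrt T\|g\|_{\hat P}$. Also $E_\sigma e^{\lambda Sg}\le\exp(\lambda^2\|g\|_{\hat P}^2)$, because $\cosh x\le e^{x^2}$. Thus (A.2) and Lemma A-1 give $E_\sigma\sup_{\mathcal G}S\le2L_jR+12sJ_j$, and so

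$$EZ\le4L_j\,ER+24BJ_j\qquad\text{for every }j\ge1. \tag{A.3}$$

Since $ER\le2B$, the case $j=1$ shows that $EZ\le C_0$ for a constant $C_0$ independent of $T$ and $\delta$.

If $g\in\mathcal G$, then $|g|\in\mathcal G$, and hence $\hat P|g|\le\delta+Z/\sqrt T$. With $\theta=(p-2)/(p-1)$, Hölder's inequality gives $\hat Pg^2\le(\hat P|g|)^\theta(\hat P(2F)^p)^{1-\theta}$. Take the supremum over $g$ and apply Hölder's inequality to the expectation:

$$ER^2\le(\delta+C_0/\sqrt T)^\theta(2B)^{p(1-\theta)}.$$

In (A.3), let $T\to\infty$, then $\delta\to0$, and then $j\to\infty$. This proves (2.1). □

Theorem 2 rests on a one-sided bound for finite sets. Its last term vanishes for nonpositive functions.

**LEMMA A-2:** *Suppose the row is independent. Let $D$ be a finite set of functions with $\|g\|_P\le r$ and $g\le U$, where $r>0$ and $U\ge0$. If $L\ge\ell(|D|)$, then*

$$E\max_{g\in D}(\nu_Tg)^+\le2rL+(L/r)^{p-1}T^{1-p/2}PU^p .$$

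**PROOF OF THEOREM 2:** For each $k\ge1$, fix a cover of $\mathcal M$ by $N_k=N_2^B(2^{-k})$ brackets of size $2^{-k}$. Put $L_k=\ell(N_1^2\cdots N_k^2)$. By Assumption D,

$$\sum_k2^{-k}L_k\le2\sum_k2^{-k}\sum_{i\le k}\ell(N_i)=4\sum_i2^{-i}\ell(N_i)<\infty .$$

Let $\delta\le2^{-j}$ and $h=f-f'\in\mathcal H_\delta$. Choose brackets $(a,b)$ and $(a',b')$ of level $k$ that contain $f$ and $f'$. Set

$$v_k(h)=(a+b)-(a'-b'),\qquad u_k(h)=\min\{2F,v_1(h),\dots,v_k(h)\}.$$

Since $0\le v_k(h)-h\le2b+2b'$,

$$h\le u_{k+1}(h)\le u_k(h)\le2F,\qquad\|u_k(h)-h\|_P\le4\cdot2^{-k}. \tag{A.4}$$

The set $A_k=\{u_k(h):h\in\mathcal H_\delta\}$ has at most $N_1^2\cdots N_k^2$ members. By (A.4), $\nu_Th\le\nu_Tu_k(h)+4\sqrt T\,2^{-k}$, so (A.1) holds with $X=\nu_T$ and $\mathcal G=\mathcal H_\delta$.

For each member of $A_k$, choose one representation $u_k(h)$ and take $u_{k-1}(h)$ as its parent. The link satisfies

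$$h-u_{k-1}(h)\le u_k(h)-u_{k-1}(h)\le0 .$$

Lemma A-2 therefore applies to the links with $r=8\cdot2^{-k}$ and $U=0$. It applies to the roots with $r=8\cdot2^{-j}$ and $U=2F$. By (A.2),

$$E^*\omega_T(\delta)\le16\sum_{k\ge j}2^{-k}L_k+(2^{j-3}L_j)^{p-1}(2B)^pT^{1-p/2}.$$

Let $T\to\infty$ and then $j\to\infty$. □

**PROOF OF LEMMA A-2:** For every real $x$,

$$\exp\{x-(x^+)^p\}\le1+x+x^2. \tag{A.5}$$

Indeed, $e^x\le1+x+x^2$ for $x\le1$, and the left side is at most one for $x>1$.

Put $\lambda=L/r$, $x_t=\lambda g(W_t)/\sqrt T$, and $V=\lambda^{p-1}T^{1-p/2}\hat PU^p$. Then $\sum_t(x_t^+)^p\le\lambda V$. By independence and (A.5),

$$Ee^{\lambda(\nu_Tg-V)}\le\prod_te^{-Ex_t}(1+Ex_t+Ex_t^2)\le\exp\Big(\sum_tEx_t^2\Big)\le e^{\lambda^2r^2}.$$

Apply Lemma A-1 to the variables $\nu_Tg-V$ and add $EV$. □

Both forms of the main theorem are now proved. The rest of the Appendix concerns Section 5. There we use the covariance inequality of Hall and Heyde (1980, Theorem A.5): if $|Y|,|Y'|\le c$, and $Y$ and $Y'$ depend respectively on the observations up to time $t$ and from time $t+s$ on, then $|\mathrm{Cov}(Y,Y')|\le4c^2\alpha(s)$.

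**LEMMA A-3:** *Let $D$ be a finite set of functions with $|g|\le4$ and $\|g\|_P\le r$, where $r>0$. Let $L\ge\ell(|D|)$ and let $n\ge1$ be an integer. If $g\le(r/L)\sqrt{T/n}$ for all $g\in D$, then*

$$\Big\|\max_{g\in D}(\nu_Tg)^+\Big\|_2\le2rL\sqrt n+\Big(512\,|D|\sum_{s\ge n}\alpha(s)\Big)^{1/2}.$$

**PROOF OF THEOREM 3:** Rescale so that $F=1$. After $C$ is enlarged, (5.1) holds for all $\epsilon>0$. Enclose $\mathcal T$ in a cube and form its nested dyadic partitions, with $2^{kd}$ cells at level $k$. For each cell that meets $\mathcal T$, apply (5.1) at a point of $\mathcal T$ in that cell. This gives a bracket of size $O(2^{-k\psi})$ containing all functions indexed by the cell.

For $\delta\le2^{-j\psi}$, construct $u_k(h)$, $A_k$, and $D_k$ from these brackets as in the proof of Theorem 2. Condition (A.1) holds as before. Because the partitions are nested, $u_k(h)$ is determined by two cells of level $k$, so $|A_k|\le4^{kd}$. Members of $D_k$ are bounded by $4$ and have norm at most $r_k=C_1 2^{-k\psi}$.

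Choose $\gamma$ with $d/(\beta-1)<\gamma<\psi$. Apply Lemma A-3 to $D_k$ with $r=r_k$, $L=\ell(4^{kd})$, and $n=\lceil4^{k\gamma}\rceil$. Its upper bound on $g$ holds for all links, since they are nonpositive. It holds for the roots once $T$ is at least some $T_j$. By (A.2) and Minkowski's inequality,

$$\big(E^*\omega_T(2^{-j\psi})^2\big)^{1/2}\le C_2\sum_{k\ge j}\Big(\sqrt k\,2^{-k(\psi-\gamma)}+2^{-k[\gamma(\beta-1)-d]}\Big),\qquad T\ge T_j. \tag{A.6}$$

The right side tends to zero as $j\to\infty$. The numbers $C_2$ and $T_j$ depend on the class only through $\mathcal T$ and the constants in Assumption G. □

**PROOF OF LEMMA A-3:** Put $\lambda=L/(r\sqrt n)$ and $\theta=\lambda n/\sqrt T$, so that $\theta g\le1$. Let $\mathcal F_t=\sigma(W_1,\dots,W_t)$, trivial for $t\le0$. Define

$$\phi_t=\frac{e^{\theta g(W_t)}-1}{\theta},\qquad c_t=E(\phi_t\mid\mathcal F_{t-n}),\qquad V_g=T^{-1/2}\sum_t(c_t-Ec_t).$$

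Then $|\phi_t|\le8$, $\phi_t\le g(W_t)+\theta g(W_t)^2$, and

$$E\big(e^{\theta[g(W_t)-c_t]}\mid\mathcal F_{t-n}\big)=(1+\theta c_t)e^{-\theta c_t}\le1 .$$

By successive conditioning, $E\exp\{\theta\sum[g(W_t)-c_t]\}\le1$ when the sum runs over one residue class modulo $n$. Averaging the $n$ exponents and using convexity gives

$$E\exp\Big\{\lambda T^{-1/2}\sum_{t\le T}[g(W_t)-c_t]\Big\}\le1 .$$

Since $T^{-1/2}\sum_tEc_t\le\sqrt T\,Pg+\lambda nr^2$, it follows that $Ee^{\lambda(\nu_Tg-V_g)}\le e^{\lambda^2nr^2}$. Lemma A-1 gives $\|\max_g(\nu_Tg-V_g)^+\|_2\le2rL\sqrt n$.

For $s\le t$, the variable $c_s$ is $\mathcal F_{s-n}$-measurable, so

$$|\mathrm{Cov}(c_s,c_t)|=|\mathrm{Cov}(c_s,\phi_t)|\le256\,\alpha(t-s+n).$$

Hence $E\max_gV_g^2\le\sum_gEV_g^2\le512|D|\sum_{s\ge n}\alpha(s)$. The triangle inequality completes the proof. □

**PROOF OF THEOREM 4:** We use the extension theorem of Stein (1970, Chapter VI, Theorem 5). For an open set with minimally smooth boundary, it provides one linear operator extending functions to the whole space that is bounded in the $L^2$ Sobolev norm of each integer order, including zero.

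Rescale $w_a$ so that the closure of $\mathcal W^*$ lies in $(-\pi,\pi)^{k_a}$. Extend each $m_a$ from $\mathcal W^*$, multiply by a fixed smooth cutoff supported in this cube and equal to one on $\mathcal W^*$, and expand in a real Fourier series. This gives

$$m_a(w_a,\tau_a)=\sum_ic_i(\tau_a)e_i(w_a).$$

Here $e_i(w_a)=1(w_a\in\mathcal W^*)\cos(i'w_a-\pi/4)$ for $i\in Z^{k_a}$. There is one further term, with $e_*=1(w_a\notin\mathcal W^*)$ and $c_*=K$.

Write $\Delta c_i=c_i(\tau_a)-c_i(\tau_a')$. By Parseval's identity, the sums over $Z^{k_a}$ satisfy $\sum(1+|i|)^{2q}c_i^2\le C$ and $\sum(\Delta c_i)^2\le C\rho_a^2$. Fix $s\in(k_a/2,q)$ and take weights $z_i=(1+|i|)^{-2s}$ and $z_*=1$. Using Hölder's inequality for the last bound, we have

$$\sum z_i<\infty,\qquad\sum c_i^2/z_i\le C,\qquad\sum(\Delta c_i)^2/z_i\le C\rho_a^{2(1-s/q)}.$$

In particular, the series converges absolutely and uniformly. By continuity it represents $m_a$ at every point.

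The classes $e_i\mathcal M_b$ satisfy Assumption G with common constants. Let $\omega_{Ti}(\delta)$ be their moduli and let $\Omega_{Ti}=\sup_{f\in\mathcal M_b}|\nu_T(e_if)|$, replacing each by its least measurable majorant. By (A.6),

$$\lim_{\delta\downarrow0}\limsup_{T\to\infty}\sup_iE\,\omega_{Ti}(\delta)^2=0 .$$

By (5.1), finitely many functions $f_1,\dots,f_N$ approximate $\mathcal M_b$ to $\rho_b$ distance less than $2^{-\psi}$. Thus $\Omega_{Ti}\le\omega_{Ti}(2^{-\psi})+\sum_l|\nu_T(e_if_l)|$. The covariance inequality and (A.6) then give $\sup_iE\Omega_{Ti}^2\le C$ for $T\ge T_1$.

Finally, for two products with second factors $f$ and $f'$, the increment of the process is

$$\sum_ic_i(\tau_a)\,\nu_T(e_i(f-f'))+\sum_i\Delta c_i\,\nu_T(e_if').$$

When $\max(\rho_a,\rho_b)<\delta$, the Cauchy–Schwarz inequality bounds its square by

$$C\sum_iz_i\,\omega_{Ti}(\delta)^2+C\delta^{2(1-s/q)}\sum_iz_i\,\Omega_{Ti}^2 .$$

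Take expectations, let $T\to\infty$ and then $\delta\to0$, and apply Markov's inequality. □

## FOOTNOTES

¹ The convention holds, for example, if every member of $\mathcal M$ is the pointwise limit of a sequence from one countable subclass. Outer probability alone is not enough, as an example of the type in Durst and Dudley (1981) shows. Under the continuum hypothesis, well-order $[0,1]$ so that all proper initial segments are countable. Their indicators are nested, so they satisfy Assumption A with $F=1$. For independent uniform observations all distances vanish, yet $\omega_T(\delta)=\sqrt T$.

² Since $q>k_a/2$, each such Sobolev function has a continuous version. That is the version meant in ASEM:II, which uses pointwise convergent expansions. We read the second pseudo-metric in its equation (6.1) with a supremum over $t$ and $T$, as in its equation (4.1).
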